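# Semi-Continuous Cover Cuts and the Approximability of Multistage Stochastic Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well cover cuts approximate multistage stochastic unit commitment. The model has an explicit scenario tree, time-independent linear costs, minimum up and down times, one demand inequality per period, no ramping limits, and all units initially off. Fix the longest minimum down time $\lambda$ and the largest ratio $\rho$ of maximum to minimum output. If demand is known $\lambda-1$ periods ahead, cover cuts bound the integrality gap by a constant, whatever the numbers of units, periods, and scenarios. They also yield a randomized constant-factor approximation algorithm. If $\lambda\ge2$ and demand is known only $\lambda-2$ periods ahead, the gap can grow linearly with the horizon $T$, and approximation within $T^{1-\epsilon}$ is NP-hard. In the first regime, with $m$ units and unrestricted $\rho$, the worst-case gap of the flow cover form of the cuts is $\Theta(\log(2+\min\{m,\log T,\log\rho\}))$. The upper bounds come from an online rounding theorem for knapsack covering with start-up costs.

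**Keywords:** semi-continuous variables, cover inequalities, unit commitment, multistage stochastic programming, integrality gap, online rounding

## 1 Introduction

Let $M=\{1,\dots,m\}$ be a set of generating units and $T$ a number of periods. We are given finitely many scenarios with positive probabilities, and partitions $\mathcal F_1,\dots,\mathcal F_T$ of the scenarios, each refining the previous one. Put $\mathcal F_t=\mathcal F_1$ for $t<1$. A quantity is *known at $t$* if it is constant on each class of $\mathcal F_t$. We omit the scenario index and write $\mathbb E$ for the expectation over scenarios. The *multistage stochastic unit commitment problem* (UC) is to minimize

$$\mathbb E\sum_{t=1}^T\sum_{i\in M}(F_iz_{it}+S_ir_{it}+c_ig_{it})$$

subject to the following constraints for all $i$, all $t$, and all scenarios:

$$\sum_{i\in M}g_{it}\ge d_t,\tag{1}$$

$$q_iz_{it}\le g_{it}\le Q_iz_{it},\tag{2}$$

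$$z_{it}-z_{i,t-1}\le r_{it},\tag{3}$$

$$\sum_{\tau=t-\Lambda_i+1}^{t}r_{i\tau}\le z_{it},\tag{4}$$

$$\sum_{\tau=t-\lambda_i+1}^{t}r_{i\tau}\le 1-z_{i,t-\lambda_i},\tag{5}$$

$$z_{it},r_{it}\in\{0,1\},\qquad z_{it},r_{it},g_{it}\text{ known at }t.\tag{6}$$

The variables $z$, $r$, and $g$ are the on/off states, start-ups, and outputs. All data are nonnegative rationals, with $q_i\le Q_i$ and $Q_i>0$. The minimum up and down times $\Lambda_i,\lambda_i$ are positive integers. All units are initially off, that is, $z_{it}=r_{it}=0$ for $t\le0$. We assume that $d_t\le\sum_iQ_i$ always holds, which is equivalent to feasibility. The instance has *forecast horizon* $\ell\ge0$ if every demand $d_t$ is known at $t-\ell$. A deterministic instance has every forecast horizon.

Constraints (1) and (2) for one period define a semi-continuous knapsack set. From their study of such sets, de Farias and Zhao [12] obtained the *semi-continuous cuts*

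$$\sum_{i\notin A}\frac{g_{it}}{\max\{q_i,\Delta\}}\ge1,\qquad A\subseteq M,\quad\Delta=d_t-\sum_{i\in A}Q_i>0.\tag{7}$$

They found that these cuts considerably speed up branch-and-cut on real stochastic instances. (Their model leaves the state in the first period free of start-up costs.) If the binary variables are retained, (7) strengthens to

$$\sum_{i\notin A}\min\{g_{it},\Delta z_{it}\}\ge\Delta.\tag{8}$$

This is a family of linear flow cover inequalities, see Padberg et al. [19] and Carnes and Shmoys [8]. We call (8) a *cover inequality*. Let $v^*$ be the optimal value of UC. Let $v^{SC}$ and $v^{C}$ be the values of its linear relaxation with all inequalities (7), respectively (8), added.

Each of these cuts involves one node of the scenario tree. We ask whether they nevertheless control the integrality gap of the whole multistage problem. With logarithms in base 2, define $f_i=F_i+c_iq_i$, $\lambda=\max_i\lambda_i$, and

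$$\rho=\max_i\frac{Q_i}{q_i},\qquad \kappa=\max_i\frac{(\lambda_i-1)f_i}{S_i+\Lambda_if_i},\qquad N=2+\min\{m,\log T,\log\rho\}.$$

Here $\rho=\infty$ is allowed and $0/0=0$. For $\ell\ge\lambda-1$ put $\gamma=\lceil(\ell+1)/(\ell+2-\lambda)\rceil$.

**Theorem 1** *There is an absolute constant $C_0$ such that every instance of UC with forecast horizon $\ell\ge\lambda-1$ satisfies*

$$v^*\le C_0(1+\kappa)\,\gamma\,(\log N)\,v^{C}.\tag{9}$$

*A randomized algorithm finds, in expected polynomial time, a feasible solution whose expected cost is at most the right-hand side. If $\rho<\infty$, then (9) also holds with $\rho\,v^{SC}$ in place of $v^C$.*

Both $1+\kappa$ and $\gamma$ are at most $\lambda$, so the gap is constant for fixed $\lambda$ and $\rho$. The bound need not grow with $\lambda$ either: $\kappa\le1$ when $\lambda_i\le\Lambda_i$ for all $i$, and $\gamma\le2$ when $\ell\ge2\lambda$. Without minimum down times, no forecast is needed. The constant $C_0$ that we obtain is too large for practical use.

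For polyhedral results on a single unit, see Rajan and Takriti [20] and Guan et al. [14]. Bendotti et al. [5] study deterministic systems of several units, and Ramakrishnan and Luedtke [21] compute bounds and policies for multistage instances. For one period without minimum outputs, Carnes and Shmoys [8] prove that (8) gives gap at most 2. Albers and Quedenfeld [2] treat a deterministic model with convex costs and no minimum up or down times. Their approximation scheme is polynomial for a fixed number of unit types, and they pose the rounding of fractional schedules as an open problem. We know of no published guarantee for UC that is independent of the fleet size, the horizon, and the tree.

Our main tool is online rounding, which Byrka and Srinivasan [6] used to obtain stage-independent guarantees for multistage covering. Online rounding with switching costs has been developed for weighted paging and generalized caching [1, 3, 4]. Gupta et al. [15] round spanning sets of a matroid using common random thresholds and phases. Their loss is logarithmic in the rank and in either the horizon or the spread of the switching costs.

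We use their two devices, but keep separate phases for every scale of start-up cost and repair failures recursively. The recursion is in the spirit of quasi-uniform sampling (Varadarajan [22], Chan et al. [11]). The treatment of large fractional values follows Carr et al. [9], and the distinction between large and small capacities follows Chakrabarty et al. [10].

We write $a^+=\max\{a,0\}$ and $x(P)=\sum_{e\in P}x_e$, and we identify sets with their incidence vectors. Powers of two may have negative exponents.

In Section 2 we reduce Theorem 1 to an online problem on a single scenario. In Section 3 we prove a general rounding lemma. In Section 4 we apply it to cover inequalities and prove Theorem 1. In Section 5 we show that the factor $\log N$, the linear dependence on $\kappa$, and the hypothesis $\ell\ge\lambda-1$ are each necessary. Section 6 lists open questions.

## 2 Trajectories and Plans

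In this section we compare (7) with (8), and then remove the minimum up and down times from the problem. The forecast horizon is used only in this reduction.

**Proposition 1** *Inequality (8) is valid for UC. Let $z_t\in[0,1]^m$ and $g_t$ satisfy (2). Then (8) implies (7). If $\rho<\infty$, then (7) implies (8) with $z_{it}$ replaced by $\min\{1,\rho z_{it}\}$.*

**Proof** Consider a feasible solution of UC. If $g_{it}\ge\Delta$ for some $i\notin A$, that term of (8) equals $\Delta$. Otherwise each term equals $g_{it}$, and (8) follows from (1) and (2).

For fractional $z_t$, (2) gives $\min\{g_{it}/\Delta,z_{it}\}\le g_{it}/\max\{q_i,\Delta\}$, so (8) implies (7). Finally, $\rho z_{it}\ge g_{it}/q_i$, and hence

$$\min\{g_{it}/\Delta,\,1,\,\rho z_{it}\}\ge\min\{1,\,g_{it}/\max\{q_i,\Delta\}\}.$$

By (7), the right-hand sides sum to at least 1. □

**Example 1** Let $m=T=1$, $d_1=q_1=F_1=1$, $Q_1=\rho$, and $S_1=c_1=0$. Then $v^*=1$, while $g=1$, $z=r=1/\rho$ satisfies (1)–(5) and (7). So the extra factor $\rho$ in the last statement of Theorem 1 cannot be omitted. □

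Call unit $i$ *free* if $S_i=f_i=0$. For any other unit, let

$$\sigma_{it}=S_i+f_i\min\{\Lambda_i,T-t+1\},\qquad k(i,t)=\lceil\log\sigma_{it}\rceil.$$

Thus $\sigma_{it}$ is the cost to which a start in period $t$ commits us, and it is nonincreasing in $t$. The pairs $e=(i,k)$ with $k=k(i,t)$ for some $t$ are called *items*, and $J$ is the set of items. Item $(i,k)$ is *current* at $t$ if $k=k(i,t)$. It inherits $f_e,c_e,Q_e$ from unit $i$, and has switching cost $\sigma_e=2^k\ge f_e$.

A *trajectory* is a sequence $y=(y_1,\dots,y_T)$ in $[0,1]^J$, with $y_t=0$ for $t\le0$. Its cost is

$$\Phi(y)=\sum_{t}\sum_{e}\big(f_ey_{et}+\sigma_e(y_{et}-y_{e,t-1})^+\big).$$

The cost of a componentwise maximum of trajectories is at most the sum of their costs. Since trajectories start at zero,

$$\sum_t\sum_e\sigma_e|y_{et}-y_{e,t-1}|\le2\Phi(y).\tag{10}$$

Given values $z_{it}\in[0,1]$, let $\hat z$ be the trajectory that assigns $z_{it}$ to the current item of unit $i$ and zero to its other items.

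**Definition 1** *A plan specifies, for each $t$, a set $X_t$ of current items and outputs $h_{it}\in[0,Q_i]$ with $\sum_ih_{it}\ge d_t$. An output may be positive only if the unit is free or has an item in $X_t$. The cost of the plan is $\Phi(X)+\sum_{i,t}c_ih_{it}$.*

**Proposition 2** *Suppose that every scenario has a plan, and that $(X_t,h_t)$ is known at $t-\lambda+1$ for all $t$. Then one can construct in polynomial time a feasible solution of UC that costs, in every scenario, at most $1+\kappa$ times as much as the plan.*

**Proof** A *run* of a unit is a maximal interval during which it is on. With $r$ marking the starts, (4) and (5) say that runs ending before $T$ last at least $\Lambda_i$ periods, and that gaps between runs last at least $\lambda_i$ periods.

Keep the free units on throughout. Let any other unit $i$ be on in period $t$ if it has an item in $X_t$, or if it was started in the preceding $\Lambda_i-1$ periods. When it starts in period $t$, its current item $e$ lies in $X_t\setminus X_{t-1}$. Then $\sigma_e\ge\sigma_{it}$ pays for the start and for the first $\Lambda_i$ periods of the run. Hence this schedule satisfies $\sum_{i,t}(S_ir_{it}+f_iz_{it})\le\Phi(X)$. Its state in period $t$ is known at $t-\lambda+1$.

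Next, keep unit $i$ on during every gap shorter than $\lambda_i$. This costs at most $(\lambda_i-1)f_i\le\kappa(S_i+\Lambda_if_i)$, which is at most $\kappa$ times the cost of the run before the gap. If such a gap contains period $t$, the next run begins by period $t+\lambda_i-1$. So the modified state in period $t$ is known at $t$.

Finally, put $g_{it}=\max\{q_iz_{it},h_{it}\}$. Then $F_iz_{it}+c_ig_{it}\le f_iz_{it}+c_ih_{it}$. □

Proposition 2 requires decisions to be known early. A fractional solution need not have this property, but its conditional expectations do. Updating those expectations only occasionally keeps the switching cost under control.

**Proposition 3** *Let $\ell\ge\lambda-1$, and let $(z,r,g)$ be a solution of the linear relaxation of UC with value $L$. Let $a(t)$ be the unique multiple of $w=\ell+2-\lambda$ in $[t-\ell,t-\lambda+1]$, and put*

$$(z'_t,g'_t)=\mathbb E\big[(z_t,g_t)\mid\mathcal F_{a(t)}\big].$$

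*Then $(z'_t,g'_t)$ is known at $t-\lambda+1$ and satisfies (2). It satisfies (7), respectively (8), for every $A$ for which $(z_t,g_t)$ does so in all scenarios. Moreover,*

$$\mathbb E\sum_{i,t}c_ig'_{it}\le L,\qquad\mathbb E\,\Phi(\widehat{z'})\le15\gamma L.$$

**Proof** The demand $d_t$, and hence $\Delta$, is known at $a(t)$. Inequalities (2) and (7) are linear, and the left-hand side of (8) is concave. This gives all statements except the last bound.

Put $x=\hat z$. If $t'$ is the last period in which $(i,k)$ is current, then (3) bounds the total increase of that coordinate of $x$ by $\sum_{t\le t'}r_{it}$. For $t\le t'$ we have $k\le k(i,t)$. So the switching cost of $x$ is at most

$$\sum_{i,t}r_{it}\sum_{k\le k(i,t)}2^k\le4\sum_{i,t}\sigma_{it}r_{it}\le4\sum_{i,t}(S_ir_{it}+f_iz_{it}),$$

where the last step sums (4) over $t$. Since $f_iz_{it}\le F_iz_{it}+c_ig_{it}$, we get $\mathbb E\Phi(x)\le5L$.

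Put $x'=\widehat{z'}$, so that $x'_t=\mathbb E[x_t\mid\mathcal F_{a(t)}]$. If $a(t)=a(t-1)$, Jensen's inequality gives

$$\mathbb E(x'_{et}-x'_{e,t-1})^+\le\mathbb E(x_{et}-x_{e,t-1})^+.$$

Otherwise $a:=a(t-1)=t-\ell-1$. As $x_a$ is known at $a$,

$$x'_t-x'_{t-1}=\mathbb E[x_t-x_a\mid\mathcal F_{a(t)}]+\mathbb E[x_a-x_{t-1}\mid\mathcal F_a].$$

Bounding the first difference by the increases of $x$ and the second by its decreases, we obtain

$$\mathbb E(x'_{et}-x'_{e,t-1})^+\le\mathbb E\sum_{\tau=t-\ell}^t|x_{e\tau}-x_{e,\tau-1}|.$$

Periods of this second kind are $w$ apart, so each $\tau$ occurs in at most $\gamma$ of these sums. The terms with $f_e$ have the same expectation for $x$ and $x'$. By (10), $\mathbb E\Phi(x')\le(1+2\gamma)\mathbb E\Phi(x)\le15\gamma L$. □

## 3 Online Rounding

In this section we round a trajectory to a sequence of sets, so that certain sets of large weight always contain many selected items. A procedure is *online* if its output for period $t$ depends only on its random numbers and on the input up to period $t$. The input is fixed independently of the random numbers, and $\mathbb E_\eta$ denotes expectation over them. Let

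$$K=\lceil32\ln N\rceil+144.$$

**Definition 2** *A guide assigns to every $u\in[0,1]^J$ a nonempty family $\mathcal O(u)$ of at most $N$ linear orders of $J$, and a set $W(u)\subseteq J$ with $u(W(u))\le2$.*

*A set $P\subseteq J$ is regular for $x\in[0,1]^J$ if, for every $u$ with $\sum_e(u_e-x_e)^+\le1$, some order in $\mathcal O(u)$ has an initial segment $P'$, possibly empty, with*

$$\{e\in P:x_e>0\}\setminus W(u)\ \subseteq\ P'\ \subseteq\ P.$$

**Example 2** Fix at most $N$ orders, use them for every $u$, and let $W(u)=\emptyset$. Every initial segment of these orders is regular for every $x$. □

The next lemma either meets a requirement or passes it on to a trajectory of half the expected cost.

**Lemma 1** *For every guide there is a randomized online procedure that turns a trajectory $y$ into sets $Z_t$ and a trajectory $y'$ such that:*

1. *$\mathbb E_\eta\Phi(Z)\le4\Phi(y)$ and $\mathbb E_\eta\Phi(y')\le\Phi(y)/2$;*
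2. *$\Pr[y'_{et}>0]\le1/2$, and if $y_{et}=0$ then $e\notin Z_t$ and $y'_{et}=0$;*
3. *if $n$ is a positive integer, $P$ is regular for $y_t$, and $y_t(P)\ge Kn$, then $|Z_t\cap P|\ge n$ or $y'_t(P)\ge Kn$.*

**Proof** Draw independent uniform thresholds $\eta_e\in(0,1)$ and put $Z_t=\{e:\eta_e\le4y_{et}\}$. Item $e$ lies in $Z_t\setminus Z_{t-1}$ with probability at most $4(y_{et}-y_{e,t-1})^+$. Hence $\mathbb E_\eta\Phi(Z)\le4\Phi(y)$.

*Construction of $y'$.* Let $C_k=\{e:\sigma_e=2^k\}$ and $U_k=\{e:\sigma_e\ge2^k\}$. For each $k$ with $C_k\ne\emptyset$, divide time into *$k$-phases*. The first begins at time 0. If a phase begins at $t_0$, the next begins at the first $t$ with

$$\sum_{t_0<\tau\le t}\ \sum_{e\in U_k}|y_{e\tau}-y_{e,\tau-1}|>1.$$

Thus the variation of $y$ on $U_k$ within a phase is at most 1, and cheaper items have no influence on the phases. Let $V_k$ be the number of $k$-phases after the first. It is at most the total variation of $y$ on $U_k$, so (10) gives

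$$\sum_k2^kV_k\le2\sum_{t,e}\sigma_e|y_{et}-y_{e,t-1}|\le4\Phi(y).\tag{11}$$

Consider a $k$-phase beginning at $t_0$. Let $u$ equal $y_{t_0}$ on $U_k$ and zero elsewhere. For each integer $n\ge1$ define the following.

- For each order in $\mathcal O(u)$, the *test set* is the shortest initial segment $I$ with $u(I)\ge Kn/4$, if there is one.
- The *$(k,n)$-alarm* is on at a time $t$ of the phase if some test set contains fewer than $n$ items $e\in U_k$ with $\eta_e\le\min_{t_0\le\tau\le t}y_{e\tau}$.
- For each order in $\mathcal O(u)$, the *head* is the shortest initial segment $I$ with $u(I\cap C_k)\ge Kn$, or $J$ if there is none.
- The *$(k,n)$-core* $D$ consists of the items of $C_k$ that lie in a head or in $W(u)$.

Since all weights are at most 1, $u(D)\le N(Kn+1)+2\le2NKn$.

Put $y^{k,n}_{et}=\min\{1,4y_{et}\}$ if the $(k,n)$-alarm is on at $t$ and $e$ is in the $(k,n)$-core. Otherwise put $y^{k,n}_{et}=0$. Define $y'=\max_{k,n}y^{k,n}$. Test sets exist only for $n\le|J|$, and the construction is online.

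*Statements 1 and 2.* Once an alarm is on, it stays on until the phase ends. At the end of the phase, the number $Y$ of items counted in a test set is a sum of independent indicators with mean $\mu\ge Kn/4-1$. With $\delta=2\exp(-K/8)$,

$$\Pr[Y<n]\le2^{n-1}\mathbb E_\eta2^{-Y}\le2^{n-1}\exp(-\mu/2)\le\delta^n.$$

So the $(k,n)$-alarm goes on in a given phase with probability at most $N\delta^n$. Since $\sum_nN\delta^n\le1/2$, statement 2 follows.

If the alarm does go on, the total increase of $y^{k,n}$ in the phase, including the step into $t_0$, is at most $4u(D)$ plus four times the increase of $y$ on $C_k$ within the phase. In the first phase $u=0$. By (11),

$$\sum_k\mathbb E_\eta\Phi(y^{k,n})\le4N\delta^n(1+8NKn)\Phi(y)\le36N^2Kn\delta^n\,\Phi(y).$$

Using $\sum_nn\delta^n\le4\delta$ and $K\exp(-K/16)<6$, we obtain

$$\mathbb E_\eta\Phi(y')\le288N^2K\exp(-K/8)\,\Phi(y)\le1728\exp(-9)\,\Phi(y)\le\Phi(y)/2.$$

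*Statement 3.* Suppose that $|Z_t\cap P|<n$. Let $k_0$ be the largest integer with $y_t(P\cap U_{k_0})\ge Kn/2$. Take any $k\le k_0$ with $C_k\neq\emptyset$, and let $u$ be the vector of the $k$-phase containing $t$. Then $\sum_e(u_e-y_{et})^+\le1$, so regularity provides an order and an initial segment $P'\subseteq P$ with

$$u(P')\ge u(\{e\in P:y_{et}>0\})-2\ge Kn/2-3\ge Kn/4.$$

The test set of this order therefore exists and lies in $P$. Every item counted in it belongs to $Z_t\cap P$. Hence the $(k,n)$-alarm is on.

Let $I$ be the head of the same order and $D$ the core. If $P'\subseteq I$, then $D$ contains every item of $P\cap C_k$ with $y_{et}>0$. Otherwise $I$ is a proper subset of $P'$, so $u(I\cap C_k)\ge Kn$ and $y_t(P\cap D)\ge Kn-1$. In both cases

$$y_t(P\cap D)\ge\min\{y_t(P\cap C_k),\,Kn-1\}.$$

The choice of $k_0$ gives $\sum_{k\le k_0}y_t(P\cap C_k)>Kn/2$. Consequently, the items of $P$ in cores whose alarms are on have weight at least $Kn/2$. Fewer than $n$ of them have $y_{et}>1/4$, because such items belong to $Z_t$. On the others $y'_{et}=4y_{et}$. Thus $y'_t(P)\ge4(Kn/2-n)\ge Kn$. □

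**Proposition 4** *For every guide there is a randomized online procedure that turns a trajectory $y$ into trajectories $y^0=y,y^1,y^2,\dots$ and sets $Z_t$, all vanishing wherever $y$ does, such that*

$$\mathbb E_\eta\sum_{\nu\ge0}\Phi(y^\nu)\le2\Phi(y),\qquad\mathbb E_\eta\Phi(Z)\le8\Phi(y).$$

*Almost surely, only finitely many $y^\nu$ are nonzero, and*

$$|Z_t\cap P|\ge\lfloor y_t(P)/K\rfloor$$

*for all $t$ and all sets $P$ that are regular for every $y^\nu_t$.*

**Proof** Apply Lemma 1 to $y^\nu$, with new thresholds each time, to obtain $Z^\nu$ and $y^{\nu+1}$. Put $Z_t=\bigcup_\nu Z^\nu_t$. The cost bounds follow by summing geometric series.

By statement 2, the expected number of nonzero entries at least halves in each round. So $y^\nu$ is eventually zero almost surely. Let $n=\lfloor y_t(P)/K\rfloor\ge1$. If $|Z_t\cap P|<n$, statement 3 gives $y^\nu_t(P)\ge Kn$ for every $\nu$, a contradiction. □

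## 4 Rounding Cover Inequalities

In this section we use the cover inequalities to express the demand of each period as requirements of the kind met by Proposition 4. We then prove Theorem 1.

**Theorem 2** *Let $(z_t,g_t,d_t)$, $t=1,\dots,T$, satisfy $z_t\in[0,1]^m$, $0\le g_{it}\le Q_iz_{it}$, and (8). There is a randomized online procedure that almost surely produces a plan, with expected cost at most*

$$812K\,\Phi(\hat z)+14\sum_{i,t}c_ig_{it}.$$

**Proof** Put $\alpha=14K$ and $G_t=\sum_ic_ig_{it}$.

*Step 1: heavy items.* An item becomes *heavy* when $\alpha\hat z_{et}\ge1$, and ceases to be heavy when $\alpha\hat z_{et}<1/2$. Let $H_t$ be the set of heavy items. Each entry into $H$ requires $\alpha\hat z_e$ to rise by at least $1/2$ since the previous exit, or since time 0. Hence $\Phi(H)\le2\alpha\Phi(\hat z)$.

Put $y_{et}=0$ for $e\in H_t$ and $y_{et}=\alpha\hat z_{et}<1$ otherwise. When an item leaves $H$, its weight in $y$ jumps by less than $1/2$. Therefore

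$$\Phi(y)\le\alpha\Phi(\hat z)+\Phi(H)/2\le2\alpha\Phi(\hat z).$$

Items with $y_{et}>0$ are current and not heavy. In particular, they belong to distinct units.

*Step 2: the residual demand.* Fix $t$. For $c\ge0$, let $A(c)$ be the set of units with $c_i\le c$ that are free or have an item in $H_t$. Put $\Delta(c)=(d_t-Q(A(c)))^+$, and consider the condition

$$\sum_{e:\,c_e\le c}\min\{Q_e,\Delta(c)\}\,y_{et}\ge7K\Delta(c).\tag{12}$$

If (12) fails, then $\Delta(c)>0$, and the units with $c_i\le c$ contribute less than $\Delta(c)/2$ to inequality (8) for $A(c)$. So

$$\sum_{i:\,c_i>c}g_{it}>\Delta(c)/2.\tag{13}$$

In particular, (12) holds for $c=\max_ic_i$. Both sides of (12) are right-continuous step functions, so there is a least $c^*\ge0$ satisfying it. Put $\Delta=\Delta(c^*)$.

Load the units of $A(c^*)$ in order of increasing $c_i$, until the demand is met or they are exhausted. For $c\le c^*$, the demand not met by those with $c_i\le c$ is $\Delta(c)$. By (13), their outputs satisfy

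$$\sum_{i\in A(c^*)}c_ih_{it}+c^*\Delta=\int_0^{c^*}\Delta(c)\,dc\le2G_t.\tag{14}$$

If $\Delta>0$, it remains to supply $\Delta$ from items with $y_{et}>0$. In that case, call the period *large* if $y_t(P_0)\ge K$, where

$$P_0=\{e:c_e\le c^*,\ Q_e\ge\Delta\},$$

and call it *small* otherwise. The applications of Proposition 4 below run through all periods, whatever their type.

*Step 3: small periods.* Apply Proposition 4 separately to each nonempty set $J_j=\{e:2^j\le Q_e<2^{j+1}\}$. Use the guide of Example 2 with one order, by increasing $c_e$. The selected sets have total expected cost at most $8\Phi(y)$.

Let $P_j'=\{e\in J_j:c_e\le c^*\}$. In a small period, the items with $Q_e<\Delta$ contribute at least $6K\Delta$ to (12). Hence $\sum_{j:\,2^j<\Delta}2^jy_t(P'_j)\ge3K\Delta$. The selected items with $c_e\le c^*$ therefore have capacity at least

$$\sum_{j:\,2^j<\Delta}2^j\left(\frac{y_t(P'_j)}K-1\right)\ge3\Delta-2\Delta=\Delta.$$

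They supply $\Delta$ at cost at most $c^*\Delta$, which is included in (14).

*Step 4: large periods.* Apply Proposition 4 once more, to all of $J$, obtaining sets $Z_t$ and trajectories $y^\nu$. The guide depends on which term attains the minimum in the definition of $N$.

If $N=2+m$, use Example 2 with $m$ orders. The $i$th order lists the items with $c_e\le c_i$ first, by decreasing $Q_e$. Then $P_0$ is an initial segment, so $Z_t$ contains one of its items. That item supplies $\Delta$ at cost at most $c^*\Delta$.

Otherwise we are in one of two cases:

- (a) $N=2+\log\rho$. Put $\theta=\rho$ and $\phi_e=c_eQ_e$.
- (b) $N=2+\log T$. Put $\theta=T$ and $\phi_e=\sigma_e$.

For $x\in[0,1]^J$ put $B(x)=\theta^{-1}\sum_e\phi_ex_e$. For every $\nu$,

$$\sum_tB(y^\nu_t)\le\Phi(y^\nu).\tag{15}$$

In case (a) this holds because $c_eQ_e\le\rho f_e$. In case (b) it holds because $\sum_e\sigma_ey^\nu_{et}\le\Phi(y^\nu)$ for each $t$.

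To define the guide, let $b=b(u)$ be the least nonnegative number with $u(\{e:\phi_e>b\})\le2$, and put $W(u)=\{e:\phi_e>b\}$. The family $\mathcal O(u)$ consists of:

- for each power of two $\beta$ with $b/\theta\le\beta<b$, the order by decreasing $\min\{Q_e,\beta/c_e\}$, where $\beta/0=\infty$;
- one further order, listing the items outside $W(u)$ first, by decreasing $Q_e$.

These are at most $\log\theta+2=N$ orders.

In a large period $t$, let $\beta_t$ be the maximum of $c^*\Delta$ and all $B(y^\nu_t)$, rounded up to a power of two if it is positive. Define

$$P=\{e:Q_e\ge\Delta,\ c_e\Delta\le\beta_t\}\supseteq P_0.$$

If $P$ contains an item with $y_{et}>0$ and $\sigma_e\le\beta_t$, select it for this period only and let it supply $\Delta$. This costs at most $\sigma_e+f_e+c_e\Delta\le3\beta_t$.

Suppose that there is no such item. We claim that $P$ is regular for each $x=y^\nu_t$. Let $\sum_e(u_e-x_e)^+\le1$ and $b=b(u)$. If $b>0$, the set $\{e:\phi_e\ge b\}$ has $u$-weight greater than 2, and thus $x$-weight greater than 1. So in all cases $\beta_t\ge B(x)\ge b/\theta$. There are three possibilities.

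- If $\beta_t<b$, then $P$ is an initial segment of the order belonging to $\beta_t$.
- If $\beta_t\ge b$ in case (a), every $e\notin W(u)$ with $Q_e\ge\Delta$ has $c_e\Delta\le\phi_e\le\beta_t$. So $P\setminus W(u)$ is an initial segment of the last order.
- If $\beta_t\ge b$ in case (b), every $e\in P$ with $x_e>0$ has $y_{et}>0$. Hence $\sigma_e>\beta_t$ and $e\in W(u)$, and the empty segment will do.

This proves the claim. Therefore $Z_t$ contains an item of $P$, which supplies $\Delta$ at cost at most $\beta_t$. By (14), (15), and Proposition 4, the sum over large periods satisfies

$$\mathbb E_\eta\sum_t\beta_t\le4\sum_tG_t+4\Phi(y).$$

*Step 5: the total.* Let $X_t$ consist of $H_t$ and all items selected for period $t$ in Steps 3 and 4. Every step is online. The expected cost of the plan is at most

$$\Phi(H)+16\Phi(y)+2\sum_tG_t+3\Big(4\sum_tG_t+4\Phi(y)\Big)\le58\alpha\Phi(\hat z)+14\sum_tG_t.\qquad\square$$

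**Proof of Theorem 1** Take a solution of the linear relaxation that satisfies (8) and has value $L$. Form $(z',g')$ as in Proposition 3. Apply Theorem 2 to $(z',g',d)$ in every scenario, using the same random numbers in all of them.

The procedure is online, and its input for period $t$ is known at $t-\lambda+1$. So, for each outcome of the random numbers, $(X_t,h_t)$ is known at $t-\lambda+1$. Proposition 2 gives a feasible solution of expected cost at most

$$(1+\kappa)(812\cdot15\,\gamma K+14)L.$$

Since $K=O(\log N)$, this proves (9).

If the fractional solution satisfies only (7), apply Theorem 2 to $\min\{1,\rho z'\}$ and $g'$ instead. Proposition 1 gives (8), and $\Phi$ grows by a factor of at most $\rho$. This proves the statement about $v^{SC}$.

For the algorithm we use relaxed separation, as in [9]. The proof of Theorem 2 uses (8) only for the sets $A(c)$. Over all periods and scenarios there are polynomially many such sets, and they are computed from the fractional point without randomness. Call a point of the linear relaxation *acceptable* if it satisfies (8), in all periods and scenarios, for all the sets computed from it. By Proposition 3, the analysis above applies to every acceptable point. For any other point, the test yields a violated linear inequality.

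Given $V$, run the ellipsoid method [13] with the additional constraint that the objective be at most $V$. Stop at the first acceptable point satisfying this constraint. In polynomial time we either find one or prove that $v^C>V$. Trying $V=0$ and polynomially many powers of two gives an acceptable point with $L\le2v^C$.

Each round of Proposition 4 takes polynomial time with the guides above, the bits of the thresholds being drawn as needed. The expected number of nonzero entries, summed over all scenarios, at least halves in each round. So the expected number of rounds is logarithmic in the input size. □

## 5 Lower Bounds

In this section we show that the restrictions in Theorem 1 persist for a stronger relaxation. Let $v^H$ be the minimum of the objective over the points such that:

- for each unit, its variables in all periods and scenarios lie in the convex hull of the solutions of (2)–(6);
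- for each period and scenario, $(z_t,g_t)$ lies in the convex hull of the solutions of (1) and (2) with $z_t$ binary.

By Proposition 1, $v^{SC}\le v^C\le v^H\le v^*$.

We begin with the forecast horizon and $\kappa$. The proof encodes edge colorings as knapsack constraints, a device used for bin packing by Caprara et al. [7].

**Theorem 3**

1. *Fix $\lambda\ge2$, and consider instances with forecast horizon $\lambda-2$, $\kappa\le1$, and $\rho=1$. For every $T\ge\lambda+4$ there is such an instance with 15 units and*
$$\frac{v^*}{v^H}\ge\frac{T-\lambda}{30\lambda+60}.$$
*For every fixed $\epsilon\in(0,1)$, approximating such instances within $T^{1-\epsilon}$ is NP-hard when $m$ is unrestricted and numbers are written in binary.*
2. *For every positive even integer $\kappa$ there is a deterministic instance with this value of $\kappa$, with 15 units and $\rho=1$, such that $v^*/v^H\ge\kappa/30$.*

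**Proof** Take a cubic graph whose vertices are positive integers. For each edge $\{a,b\}$ create a unit with $q_i=Q_i=4^a+4^b$, $F_i=1$, $c_i=0$, and $\Lambda_i=1$. Let $D=\sum_a4^a$. The total capacity is $3D$. Comparing digits in base 4 shows that a set of units has capacity $D$ exactly when it is a perfect matching. Thus the units split into three sets of capacity $D$ exactly when the graph is 3-edge-colorable.

Deciding 3-edge-colorability of cubic graphs is NP-complete (Holyer [16]). The Petersen graph has 15 edges and is not 3-edge-colorable, but it has six perfect matchings that together cover each edge twice.

*Statement 1.* Let $\lambda_i=S_i=\lambda$. The demand in period 1 is $3D$. The main scenario has probability $1-1/T$ and no further demand. The remaining probability is shared by side scenarios $s=3,\dots,T-\lambda+2$. Scenario $s$ separates from the main scenario in period $s$. It has one further positive demand, in period $s+\lambda-2$, equal to $2D$ if $s\le5$ and to $3D$ otherwise.

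Suppose that a unit is shut down in period $s-1$ of the main scenario, meaning that this is its first period off. Then it is unavailable for the peak of scenario $s$. Hence the units shut down in each of periods 2, 3, and 4 have capacity at most $D$, and none is shut down in periods $5,\dots,T-\lambda+1$. If the graph is not 3-edge-colorable, some unit stays on through period $T-\lambda+1$. Then

$$v^*\ge(1-1/T)(T-\lambda+1)\ge T-\lambda.$$

For $j=1,2,3$, define policy $j$ for one unit as follows. In the main scenario the unit is on exactly in periods $1,\dots,j$. In scenario $s$:

- it stays on if $j>s-2$;
- it stays off if $j=s-2$;
- it restarts at the peak and stays on if $j<s-2$.

In the last case the gap has length $s+\lambda-3-j\ge\lambda$. So each policy satisfies (2)–(6), and its expected cost is at most $2\lambda+4$.

If the graph is 3-edge-colorable, assigning policy $j$ to color $j$ is feasible, and $v^*\le(2\lambda+4)m$. Taking $T$ to be a sufficiently large polynomial in $m$ proves the hardness statement.

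For the Petersen graph, give every unit the average of the three policies. Then $z_{it}=1$ where the demand is $3D$, and $z_{it}=2/3$ where it is $2D$. The latter vector is the average of the complements of the six perfect matchings. Hence $v^H\le15(2\lambda+4)$.

*Statement 2.* Use the Petersen graph with $S_i=0$ and $\lambda_i=T=\kappa+1$. The demand is $D$ in periods $1$, $\kappa/2+1$, and $\kappa+1$, and zero otherwise. Some unit must be on at two peaks. It cannot restart, so $v^*\ge\kappa/2$. Putting every unit on with weight $1/3$ at each peak gives $v^H\le15$. □

We now show that $\log N$ is the right order, even without uncertainty. The construction combines dyadic intervals, as in the $\epsilon$-net lower bounds of Pach and Tardos [18], with nested time scales, as in Meyerson [17].

**Theorem 4** *For every positive multiple $k$ of 4 there is a deterministic instance with $\Lambda_i=\lambda_i=1$ for all $i$, in which $m$, $\log T$, and $\log\rho$ are all $O(k2^k)$, and $v^*/v^H\ge k/120$.*

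**Proof** Put $n=2^k$ and $R=4nk$. Take a complete binary tree of depth $k$, with leaves labeled $1,\dots,n$ from left to right. The units are the $m=2n-2$ nodes other than the root. Number them by nonincreasing depth, so that $2j-1$ and $2j$ are siblings. Let $l_i,\dots,u_i$ be the leaves below unit $i$, and count a leaf among its own ancestors. For every node $x$ put $\mu_x=2^{-\operatorname{depth}(x)}$. Then $\sum_{i\in M}\mu_i=k$.

A *marking* is a vector $\xi\in\{0,1\}^m$ that marks exactly one unit in each pair of siblings. A leaf is *loaded* if at least $k/4$ of its ancestors are marked.

*Periods.* The periods are the tuples

$$(\xi_1,a_1,b_1,\dots,\xi_m,a_m,b_m,v,w)$$

in lexicographic order, where $\xi_i\in\{0,1\}$, $0\le a_i,b_i<R$, $1\le v\le n$, and $1\le w\le R^{2n}$. The first $3m$ digits specify a *cell*. A cell is *live* if $\xi$ is a marking, $a_i=0$ whenever $\xi_i=1$, and $b_i=0$ whenever $\xi_i=0$. There are $C=2^{m/2}R^m$ live cells.

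In this proof, probabilities and expectations refer to a uniformly random live cell. The digits of different sibling pairs are then independent.

An *$i$-block* consists of all periods that share the digits up to and including $a_i$. Let $L_i$ be its length, and put $p_i=2^{-\lceil i/2\rceil}R^{-(i-1)}$. An $i$-block that contains live cells has probability $p_i$ if $\xi_i=1$, and $p_i/R$ if $\xi_i=0$. There are $1/(2p_i)$ blocks of the first kind.

*Data.* The demand is $R^v$ if the cell is live, leaf $v$ is loaded, and $w\le R^{2n-2v}$. Otherwise it is zero. Put

$$Q_i=R^{u_i},\quad q_i=\frac1{mT},\quad c_i=\frac{R^{l_i-2n}}{nC},\quad S_i=p_i\mu_i,\quad F_i=\frac{S_i}{L_i}.$$

Since $T=(2R^2)^mnR^{2n}$ and $\rho\le mTR^n$, the size bounds hold. Supplying the entire demand of a loaded leaf $v$ in one live cell at price $c_i$ costs

$$R^{l_i-v}/(nC).\tag{16}$$

*A fractional solution.* For each live cell and loaded leaf, designate $k/4$ marked ancestors. Consider the schedule in which unit $i$ is on during its blocks of the first kind. It produces $d_t$ when $d_t>0$ and it is designated, and produces $q_i$ in its other periods on. The start-up and no-load costs of this schedule total at most $2S_i/(2p_i)=\mu_i$. Give it weight $4/k$, and give the remaining weight to staying off.

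This point also lies in every one-period hull. To see this when $d_t>0$, turn on exactly one designated unit, chosen uniformly, with output $d_t$. Turn on each undesignated unit with probability $z_{it}$ and output $q_i$. The case $d_t=0$ is immediate.

The start-up and no-load costs are at most 4. The designated outputs cost at most 1 by (16), and the other outputs cost at most 1 because $c_i\le1$. Thus $v^H\le6$.

*Integer solutions.* Consider a feasible solution of cost $\Gamma$. Say that unit $i$ is *used* at a cell if it is on at some time in the $i$-block containing the cell. Say that it is *blocked* if it is both used and marked. A run of length $\tau$ costs at least $S_i(1+\tau/L_i)$ and meets at most $2+\tau/L_i$ blocks. Therefore

$$\sum_i\mu_i\big(\Pr[i\text{ blocked}]+R\Pr[i\text{ used and unmarked}]\big)\le2\Gamma.\tag{17}$$

Define $Y(x)=0$ for a leaf $x$. For an internal node $x$ with marked child $i$ and unmarked child $i'$, put

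$$Y(x)=\begin{cases}Y(i')&\text{if }i\text{ is blocked},\\ \max\{Y(i'),Y(i)+1\}&\text{otherwise.}\end{cases}$$

So $Y(\text{root})\le k$ is the largest number of marked units on a root-to-leaf path with no blocked unit. We have

$$Y(x)\ge Y(i')+\mathbf 1[Y(i)\ge Y(i')]-\mathbf 1[i\text{ blocked}].$$

The values of $Y$ at the two children depend only on the digits of deeper units. They are therefore independent of which child is marked, and

$$\mathbb EY(x)\ge\frac12+\sum_{i\text{ child of }x}\Big(\frac12\mathbb EY(i)-\Pr[i\text{ blocked}]\Big).$$

Multiply by $\mu_x$ and sum over the internal nodes. The terms telescope, and (17) gives

$$\mathbb EY(\text{root})\ge k/2-4\Gamma.\tag{18}$$

If $Y(\text{root})\ge k/4$, some loaded leaf $v$ has no blocked ancestor. Then either an unmarked unit is used, or no ancestor of $v$ is on during the cell. By (17) and $\mu_i\ge1/n$, the first event has probability at most $2n\Gamma/R$.

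In the second event, the units with $u_i<v$ supply at most $mR^{v-1}\le R^v/2$ per period. The rest comes from units with $l_i>v$ and costs at least $R/(2nC)$ by (16). So this event also has probability at most $2n\Gamma/R$. Consequently,

$$\mathbb EY(\text{root})\le k/4+4nk\Gamma/R=k/4+\Gamma.$$

Together with (18), this yields $\Gamma\ge k/20$. □

Theorems 1 and 4 show that, for bounded $\lambda$ and forecast horizon at least $\lambda-1$, the worst-case value of $v^*/v^C$ is $\Theta(\log N)$. Its order does not change if all single-period and single-unit inequalities are added, or if the uncertainty is removed.

## 6 Further Research

We do not know whether the factor $\gamma$ is needed when the forecast horizon is exactly $\lambda-1$. The lower bounds $\Omega(\kappa)$ and $\Omega(\log N)$ come from different instances, so it is also open whether their product is necessary. A rounding procedure with a small constant would be of computational interest.

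Our proof uses the initial state in (10), where shut-downs are charged to earlier start-ups. Extending Theorem 1 to a free initial state requires another argument. The same is true for ramping limits and transmission constraints, under which outputs can no longer be assigned by a single merit order in each period.
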